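\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Statistically Optimal Stochastic Gradient Descent\\ for CCA and Generalized Eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

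\begin{document}
\maketitle

\begin{abstract}
We study the eigenproblem $A\bw=\lambda B\bw$ in $\reals^d$ when both matrices are available only through a stream of i.i.d.\ samples. This covers PCA, canonical correlation analysis (CCA) and linear discriminant analysis. We give a one-pass stochastic gradient method that stores $\Ocal(k)$ vectors and finds the top $k$ eigenvectors with the guarantee that matrix concentration gives the batch estimator, up to logarithmic factors. It needs no eigengap, warm start or eigenvalue estimate. Accuracy $\epsilon$ takes $\Ot(v/\epsilon^2+\kappa)$ samples. The first term is minimax optimal, and the second is the burn-in of SGD for a single least squares problem. Thus the conditioning of $B$ does not multiply the cost of accuracy. We also show that $\Ocal(1)$ vectors suffice to apply any Lipschitz function of $B^{-1}A$ at the same rate, and to find an eigenvector in any prescribed part of the spectrum.
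\end{abstract}

\section{Introduction}

Many spectral methods in statistics are instances of the problem
\begin{equation}\label{eq:obj}
\max_{\bw:\ \bw^\top B\bw=1}\bw^\top A\bw,\qquad A=\E[A_t],\quad B=\E[B_t]\succ0,
\end{equation}
or of its version with $k$ directions. The solutions are the leading generalized eigenvectors of the pair $(A,B)$. In PCA and partial least squares, $B$ is the identity. In CCA and discriminant analysis, $B$ is an unknown covariance matrix, and it is often ill-conditioned.

The batch method averages $T$ samples into matrices $\hat A,\hat B$ and solves the resulting eigenproblem. Its analysis starts from the matrix Bernstein bound
\begin{equation}\label{eq:batch}
\norm{B^{-1/2}(\hat A-A)B^{-1/2}}\le\epsilon,\qquad \norm{B^{-1/2}(\hat B-B)B^{-1/2}}\le\epsilon,
\end{equation}
with $\epsilon=\Ot(\sqrt{v/T})$. Here $v$ bounds the size of a whitened sample. The bound involves neither an eigengap nor the conditioning of $B$. However, the method stores $d^2$ numbers and takes $\Ocal(Td^2+d^3)$ time.

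Shamir \cite{shamir} asked whether one pass of stochastic gradient descent (SGD) can compete with the batch method for PCA, as it does for convex problems, and proved the first eigengap-free bound for Oja's algorithm \cite{oja}. Much sharper bounds for PCA followed \cite{jjkns,al,hnw,gkty}. Least squares is also well understood: one-pass methods compete with the batch solution once $T$ exceeds a condition number $\kappa$, and momentum shortens this burn-in \cite{fgks,jkkns}.

Problem (\ref{eq:obj}) combines the two difficulties. It is non-convex, and its feasible set is unknown, so we cannot project onto it. The fast solvers of \cite{gjkns,wwgs,alcca} make many passes over a stored sample. The stochastic methods of \cite{amms} need no eigengap, but keep matrices of quadratic size. For one pass with linear memory, the closest results are those of Gao et al.\ \cite{gao} and Bhatia et al.\ \cite{genoja}. Both concern $k=1$, assume an eigengap $\Delta$, and have bounds in which $1/\Delta^2$ multiplies a power of the condition number. The former also needs an estimate of the top eigenvalue. For general $k$, the method of \cite{gemp} comes with an asymptotic analysis.

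We answer Shamir's question for problem (\ref{eq:obj}), up to logarithmic factors, whenever $T\ge\kappa$:
\begin{itemize}
\item For every $k$, one pass with $\Ocal(dk)$ memory returns the exact top $k$ eigenvectors of a pair $(\hat A,\hat B)$ that satisfies (\ref{eq:batch}) with
\[
\epsilon=\Ot\left(\sqrt{\frac vT\left(1+\frac\kappa T\right)}\right).
\]
Every consequence of (\ref{eq:batch}) therefore applies to our output. For $T\ge\kappa$, no estimator has a better worst-case rate. To the best of our knowledge, no one-pass method with linear memory was known to achieve this even for $k=1$.
\item If there is an eigengap $\Delta$, the same run has angular error $\Ocal(\epsilon/\Delta)$, without being told $\Delta$.
\item With $\Ocal(d)$ memory, we can apply $f(B^{-1}A)$ to a vector with error $\epsilon$, for any $1$-Lipschitz $f$. We can also find an eigenvector in the interior of the spectrum without computing those above it.
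\end{itemize}

As in \cite{gjkns,wwgs}, the algorithm is a power-type iteration in which $B^{-1}$ is applied by solving least squares problems. Two observations lead to the optimal rate. First, the output of an averaged stochastic solver is almost exactly unbiased, so its errors cancel across iterations. Each of the $\Ot(1/\epsilon)$ solves then needs only accuracy about $\sqrt\epsilon$, which takes $\Ot(v/\epsilon)$ samples. Second, momentum reduces the burn-in of a solve to $\Ot(\sqrt{\kappa v})$, and
\[
\frac{\sqrt{\kappa v}}{\epsilon}\le\frac{v}{\epsilon^2}+\kappa .
\]
Both observations have to be established in spectral norm, to avoid losing factors of $k$. Our main technical step, Lemma~\ref{lem:solve}, shows that accelerated SGD, viewed as a random matrix, approximates $B^{-1}$ at the same rate as the inverse of the sample covariance.

The results have some limitations. The method has two nested loops, and we prove nothing about plain gradient steps on the Rayleigh quotient. We work in exact arithmetic, assume that bounds $v,\kappa$ are known, and do not optimize logarithmic factors. We do not claim optimality when $T<\kappa$.

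\section{Setting}\label{sec:setting}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value.

We receive i.i.d.\ pairs $(A_t,B_t)$ of symmetric $d\times d$ matrices with means $A,B$. We assume that $B_t=\Gamma+X_tX_t^\top$, where $\Gamma\succeq0$ is fixed (for example, a ridge term) and $X_t$ has at most $d$ columns. After dividing both matrices by a lower bound on the smallest eigenvalue of $B$, we may assume that $B\succeq I$. The generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of
\[
C=B^{-1/2}AB^{-1/2}.
\]
Let $C_t=B^{-1/2}A_tB^{-1/2}$. For some $1\le v\le\kappa$, we assume:
\begin{itemize}
\item[(A1)] With probability $1$, $\norm{\Gamma}+\norm{X_t}_F^2\le\kappa$ and $\norm{B^{-1/2}X_t}_F^2\le v$.
\item[(A2)] $\norm{C}\le1$, $\norm{\E[C_t^2]}\le v$, and $\norm{C_t}\le v$ with probability $1$.
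\end{itemize}
In particular, $I\preceq B\preceq\kappa I$. The parameters $\kappa$ and $v$ are almost-sure versions of the condition number and statistical condition number of \cite{jkkns}.

In CCA, a sample is a pair of zero-mean vectors $(\ba_t,\bb_t)$, and
\[
X_t=\begin{pmatrix}\ba_t&0\\0&\bb_t\end{pmatrix},\qquad A_t=X_t\begin{pmatrix}0&1\\1&0\end{pmatrix}X_t^\top .
\]
Here (A2) follows from (A1), since $-X_tX_t^\top\preceq A_t\preceq X_tX_t^\top$ and $C_t^2\preceq vB^{-1/2}X_tX_t^\top B^{-1/2}$. For light-tailed data, one should think of $v$ as $d$, and of $\kappa$ as $\tr(B)/\lambda_{\min}(B)$. The setting of \cite{shamir}, with $\norm{A}=1$ and $0\preceq A_t\preceq bI$, is the case $\Gamma=I$, $X_t=0$, $v=\kappa=b$.

Given a sample budget $T$ and $\delta\in(0,1/2)$, let $L=\lceil c_0\log(d\kappa T/\delta)\rceil$ for a sufficiently large numerical constant $c_0$, and define
\[
\epsilon=L^6\frac{\sqrt{v(T+\kappa)}}{T},\qquad n=\left\lceil2L^3\sqrt{v(T+\kappa)}\right\rceil,\qquad N=\left\lfloor\frac{T}{6n}\right\rfloor .
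\]
We assume throughout that $\epsilon\le1/2$, which implies $N=\Omega(L^3)$.

The inner routine is the accelerated SGD method of \cite{jkkns}, with step sizes
\[
\alpha=\frac{\rho}{\kappa},\qquad\theta=\frac{\rho}{\sqrt{\kappa v}},\qquad\text{where }\rho=L^{-2}.
\]
On input $\bu$, the routine $\mathrm{Solve}_m$ approximates $B^{-1}\bu$ from $2m$ fresh samples:
\begin{itemize}
\item Set $\bx_0=\bz_0=0$.
\item For $t=0,\dots,2m-1$, compute
\[
\by_t=\frac{\bx_t+\theta\bz_t}{1+\theta},\quad\bg_t=B_t\by_t-\bu,\quad\bx_{t+1}=\by_t-\alpha\bg_t,\quad\bz_{t+1}=(1-\theta)\bz_t+\theta(\by_t-\bg_t).
\]
\item Return the average of $\by_m,\dots,\by_{2m-1}$.
\end{itemize}
On input $\bw$, the routine $\mathrm{Apply}_m$ averages $A_t\bw$ over $m$ further samples and passes the result to $\mathrm{Solve}_m$. It uses $3m$ samples and approximates $B^{-1}A\bw$. On a matrix input, all columns share the same samples.

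The main algorithm, for $1\le k<d$, is the following:
\begin{itemize}
\item Draw $W_0\in\reals^{d\times k}$ with i.i.d.\ standard Gaussian entries.
\item For $s=0,\dots,N-1$, let $W_{s+1}=W_s+\eta_s\,\mathrm{Apply}_n(W_s)$, where $\eta_s=\frac14N^{-s/N}$.
\item Let $\bar A,\bar B$ be the means of $\lfloor T/2\rfloor$ fresh samples. Accumulate $\bar AW_N$ and $\bar BW_N$, and solve the $k\times k$ eigenproblem $(W_N^\top\bar AW_N,\,W_N^\top\bar BW_N)$. Return its eigenvalues in decreasing order, and its eigenvectors multiplied by $W_N$.
\end{itemize}
Only the span of $W_s$ matters, so its columns may be orthonormalized at any time. Each sample costs at most two products with a $d\times k$ matrix and $\Ocal(dk)$ other operations. For CCA, the method takes $\Ocal(dk)$ memory and $\Ocal(Tdk+dk^2)$ time, plus one $k\times k$ eigenproblem.

\section{Convergence Without an Eigengap Assumption}

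\begin{theorem}\label{thm:main}
Assume (A1) and (A2). With probability at least $1-\delta$, there are symmetric matrices $\hat A,\hat B$ satisfying (\ref{eq:batch}), with $\epsilon=L^6\sqrt{v(T+\kappa)}/T$, such that the algorithm returns exactly the $k$ largest generalized eigenvalues of $(\hat A,\hat B)$ and corresponding eigenvectors $\bw_1,\dots,\bw_k$.
\end{theorem}

The proof appears in Subsection~\ref{sec:proofmain}. Under (\ref{eq:batch}), the Rayleigh quotients of $(A,B)$ and $(\hat A,\hat B)$ differ by $\Ocal(\epsilon)$ at every vector. The Courant--Fischer theorem then gives the following.

\begin{corollary}\label{cor:gapfree}
On the event of Thm.~\ref{thm:main}, the $j$-th returned eigenvalue is $\lambda_j\pm\Ocal(\epsilon)$, and every nonzero $\bw\in\mathrm{span}(\bw_1,\dots,\bw_j)$ satisfies
\[
\frac{\bw^\top A\bw}{\bw^\top B\bw}\ge\lambda_j-\Ocal(\epsilon),\qquad j=1,\dots,k .
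\]
\end{corollary}

In CCA, the two halves of the $\bw_j$ define $k$ features of each view. The product of the two feature spaces contains every $\bw_j$. Hence these features retain each of the top $k$ canonical correlations up to $\Ocal(\epsilon)$. If we only know that the data has norm at most $1$ and that the covariance of each view is at least $\mu I$, we can take $v=\kappa=2/\mu$. The error is then $\Ot(1/\sqrt{\mu T})$, with no separate burn-in.

A standard argument, given in Subsection~\ref{sec:prooflower}, shows that the rate is optimal for $T\ge\kappa$, even among algorithms with unlimited memory.

\begin{theorem}\label{thm:lower}
Let $v\ge8$ be an even integer, $\kappa\ge v$, and $\gamma\in(0,1/4]$. Suppose that on every CCA instance in dimension $d=v$ satisfying (A1), an estimator uses $T$ samples and returns, with probability at least $3/4$, a vector with Rayleigh quotient at least $\lambda_1-\gamma$. Then $T=\Omega(v\log(v)/\gamma^2)$.
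\end{theorem}

\section{Convergence under an Eigengap Assumption}

Faster rates under an eigengap follow from Thm.~\ref{thm:main}, with no change to the step sizes.

\begin{corollary}\label{cor:gap}
Suppose that $\Delta=\lambda_k-\lambda_{k+1}>0$. On the event of Thm.~\ref{thm:main}, the largest principal angle between the returned subspace and the top $k$ eigenspace, in the inner product defined by $B$, has sine $\Ocal(\epsilon/\Delta)$. If $k=1$, then also
\[
\lambda_1-\frac{\bw_1^\top A\bw_1}{\bw_1^\top B\bw_1}\le\Ocal\left(\frac{\epsilon^2}{\Delta}\right).
\]
\end{corollary}
\begin{proof}
Take the $\bw_j$ to be $\hat B$-orthonormal, and let $U=B^{1/2}(\bw_1,\dots,\bw_k)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. By (\ref{eq:batch}) and Corollary~\ref{cor:gapfree}, the singular values of $U$ are $\Theta(1)$ and $\norm{CU-U\Lambda}=\Ocal(\epsilon)$. Let $U_2$ be the component of $U$ along the last $d-k$ eigenvectors of $C$. Then
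\[
(1+\lambda_k)\norm{U_2}\le\norm{U_2(I+\Lambda)}\le\norm{(I+C)U_2}+\Ocal(\epsilon)\le(1+\lambda_{k+1})\norm{U_2}+\Ocal(\epsilon),
\]
which gives the first claim. The second follows from $\lambda_1I-C\preceq(\lambda_1I-C)^2/\Delta$.
\end{proof}

For $T\ge\kappa$, the last bound is $\Ot(v/\Delta T)$. This is the dependence on $\Delta$ and $T$ that \cite{shamir} obtained for PCA. Here it holds with an unknown $B$, and with high probability from a random start.

\section{Beyond the Leading Eigenvectors}

Some tasks involve many eigenvectors but have a single vector as their output. An example is projecting a vector onto all principal components above a threshold, for which multi-pass algorithms were given in \cite{fmms}. Such tasks can also be carried out in one pass.

\begin{theorem}\label{thm:func}
Assume (A1) and (A2), and let $f:[-1,1]\to\reals$ be $1$-Lipschitz. There is a one-pass algorithm that uses $T$ samples, stores $\Ocal(1)$ vectors, and maps its input $\bu$ to $\hat F\bu$. The random matrix $\hat F$ does not depend on $\bu$, and with probability at least $1-\delta$,
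\[
\norm{B^{1/2}\hat FB^{-1/2}-f(C)}\le\epsilon .
\]
\end{theorem}

In other words, $\hat F$ approximates $f(B^{-1}A)$ in the operator norm defined by $B$. The algorithm, described in Subsection~\ref{sec:prooffunc}, is a Chebyshev recurrence built from $\mathrm{Apply}$, with scalar coefficients determined in advance by $f$. Such recurrences with inexact products have been analyzed in \cite{xu,bkm,bt}. We obtain the statistical rate by keeping the spectrum away from the endpoints of the Chebyshev interval, and by giving step $s$ a number of samples proportional to $1/s$.

Combining Thm.~\ref{thm:func} with the classical idea of filtered power iteration gives interior eigenvectors.

\begin{corollary}\label{cor:interior}
Let $z\in[-1,1]$ and $r\in[100L\epsilon,1]$, and suppose that some $\lambda_j$ lies within $r$ of $z$. One pass over at most $2LT$ samples, storing $\Ocal(1)$ vectors, returns a nonzero $\bw$ with the following property with probability at least $1-3L\delta$. For every $s\ge2r$, the component of $B^{1/2}\bw/\norm{B^{1/2}\bw}$ along the eigenvectors of $C$ with $|\lambda_i-z|>s$ has norm $\Ocal(\epsilon/s)$.
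\end{corollary}

If $\lambda_j$ is the only eigenvalue within $2r$ of $z$, we recover its eigenvector up to angle $\Ocal(\epsilon/r)$, with memory independent of $j$.

\section{Proofs}

We write $\lesssim$ to hide numerical constants that do not depend on $c_0$, and $\poly$ for quantities of size at most $(d\kappa T/\delta)^{\Ocal(1)}$. A quantity is \emph{negligible} if its norm is at most $e^{-\Omega(L)}$. Since $c_0$ is large, multiplying a negligible quantity by $\poly$ leaves it negligible. We write $\E_s$ for expectation conditioned on everything before step $s$.

We use the matrix Freedman inequality \cite{tropp}. Let $\zeta_s$ be a martingale difference sequence of $d_1\times d_2$ matrices with $\norm{\zeta_s}\le R$. Let $V$ be the larger of its left and right variations, $\norm{\sum_s\E_s\zeta_s\zeta_s^\top}$ and $\norm{\sum_s\E_s\zeta_s^\top\zeta_s}$. Then
\[
\Pr\Big(\big\|\textstyle\sum_s\zeta_s\big\|\ge a,\ V\le b\Big)\le(d_1+d_2)\exp\left(-\dfrac{a^2}{2b+2Ra/3}\right).
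\]
If the dimensions and the number of terms are $\poly$, a union bound over dyadic multiples $b$ of $R^2$ shows that
\begin{equation}\label{eq:freedman}
\big\|\textstyle\sum_s\zeta_s\big\|\lesssim\sqrt{LV}+LR\qquad\text{with probability at least }1-e^{-2L}.
\end{equation}

\subsection{The inner routine}

Let us first replace $B_t$ by its mean. In an eigenbasis of $B$, the recursion of $\mathrm{Solve}$ splits into scalar systems, one for each eigenvalue $h\in[1,\kappa]$. Give such a system an input sequence $u_t$ by setting $g_t=hy_t+u_t$. Starting from zero, linearity gives
\[
y_t=\sum_{s<t}r_{t-s}(h)\,u_s
\]
for some polynomials $r_1,r_2,\dots$. Set $r_j=0$ for $j\le0$, and define
\[
p_t(h)=-h\sum_{j\le t}r_j(h),\qquad\phi(h)=\alpha+\frac{\rho}{vh}.
\]

\begin{lemma}\label{lem:scalar}
For every $h\in[1,\kappa]$:
\begin{enumerate}
\item[(a)] $\sum_jh\,r_j(h)^2\le\phi(h)$, and $|r_j(h)|\le\sqrt2\,\phi(h)$.
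\item[(b)] $|p_t(h)-1|\le2e^{-\theta t/2}$ for $t\ge0$.
\item[(c)] Starting from zero, every input sequence gives $\sum_t(hy_t)^2\le7\sqrt{\kappa/v}\,\sum_tu_t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the potential $\Ecal=x^2+z^2/h$ of \cite{jkkns}, with primes denoting the next iterate. Let $\bar z=(1-\theta)z+\theta y$, so that $\theta\bar z=y-(1-\theta)x$. Then
\[
\bar z^2/h\le(1-\theta)z^2/h+\theta y^2,\qquad-2\theta\bar zy\le(1-\theta)x^2-(1+\theta)y^2 .
\]
Since $\theta^2h\le1$, we also have $y^2\le2\Ecal$ and $\bar z^2/h\le2\Ecal$. Expanding $\Ecal'=(y-\alpha g)^2+(\bar z-\theta g)^2/h$, and using $\alpha^2+\theta^2/h=\alpha\phi(h)\le2\rho\alpha/h$, we get
\begin{equation}\label{eq:energy}
\Ecal'\le(1-\theta)\Ecal-2\alpha hy^2-2u(\alpha y+\theta\bar z/h)+4\rho\alpha(hy^2+u^2/h).
\end{equation}
When $u=0$, this implies $\Ecal'\le(1-\theta)\Ecal-\alpha hy^2$.

A unit input at time $0$ produces $\Ecal_1=\alpha\phi(h)\le\phi(h)^2$, which gives (a). For the constant input $-1$, the output is $p_t(h)/h$ and the fixed point is $x=z=1/h$. The deviation from the fixed point evolves with zero input, from initial potential at most $2/h^2$. This gives (b).

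For (c), substitute
\[
2\alpha|uy|\le\alpha hy^2/4+4\alpha u^2/h,\qquad2\theta|u\bar z|/h\le\theta\Ecal+2\theta u^2/h
\]
into (\ref{eq:energy}). As $\alpha\le\theta$, we obtain $\Ecal'\le\Ecal-\alpha hy^2+7\theta u^2/h$. Now sum over $t$, and use $\theta/\alpha=\sqrt{\kappa/v}$.
\end{proof}

The routine $\mathrm{Solve}_m$ is linear in its input, so we can write its output as $B^{-1/2}HB^{-1/2}\bu$ for a random matrix $H$.

\begin{lemma}\label{lem:solve}
If $n\le m\le T$, then $\E[H]-I$ is negligible, $\E\norm{H}^2\le\poly$, and $\norm{H-I}\lesssim\sqrt{Lv/m}$ except with negligible probability.
\end{lemma}

The noise at time $t$ is $(B_t-B)$ times the current iterate. A bound on the norm of the iterate alone is too crude here, since it ignores that a fresh sample is unlikely to align with the directions in which the iterate is large. We therefore first control the iterate as seen by a fresh sample, then its total energy over time, and finally its average.

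\begin{proof}
Let $Y_t$ be the iterate $\by_t$ when the input is the matrix $B^{1/2}$. Then $H=\frac1m\sum_{t=m}^{2m-1}B^{1/2}Y_t$, and
\begin{equation}\label{eq:duhamel}
Y_t=B^{-1/2}p_t(B)+\sum_{s<t}r_{t-s}(B)\,\xi_s,\qquad\xi_s=(B_s-B)Y_s .
\end{equation}
Since $\E_s\xi_s=0$ and $\theta m\ge2L$, Lemma~\ref{lem:scalar}(b) gives $\norm{\E H-I}\le2e^{-L}$.

Stack the matrices $B^{1/2}Y_t$, for $0\le t<2m$, vertically into a matrix $\Ycal$. Likewise, stack $B^{1/2}r_{t-s}(B)$ into $\Rcal_s$. By (\ref{eq:duhamel}), $\Ycal$ is the sum of $\sum_s\Rcal_s\xi_s$ and a deterministic matrix of norm at most $\sqrt{18m}$. By Lemma~\ref{lem:scalar}(a) and (A1),
\begin{equation}\label{eq:phi}
\Rcal_s^\top\Rcal_s\preceq\phi(B),\qquad\tr\big(X_s^\top\phi(B)X_s\big)\le\alpha\kappa+\rho=2\rho .
\end{equation}
Note that $\xi_s$ is the centered version of $X_sX_s^\top Y_s$, and that $\E[X_sX_s^\top]\preceq B$. Orthogonality of martingale increments gives $\E\norm{\Ycal}_F^2\le18md+2\rho\,\E\norm{\Ycal}_F^2$. The expectation is finite because the samples are bounded, so $\E\norm{H}^2\le\poly$.

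\medskip\noindent\emph{Step 1: The iterate as seen by a fresh sample.} Define
\[
G_s=X_sX_s^\top Y_s\,\mathbf{1}\{\norm{X_s^\top Y_s}_F\le5\sqrt v\},\qquad\hat\xi_s=G_s-\E_sG_s ,
\]
and let $\hat Y_t$ be the right-hand side of (\ref{eq:duhamel}) with $\hat\xi_s$ in place of $\xi_s$. With probability $1$, we have $\norm{\hat Y_t}_F\le\poly$ and
\begin{equation}\label{eq:left}
\E_s\hat\xi_s\hat\xi_s^\top\preceq25vB .
\end{equation}

Fix $t$, and a matrix $X$ satisfying the bounds in (A1). Consider the martingale $\sum_sX^\top r_{t-s}(B)\hat\xi_s$, viewed as a vector. By Lemma~\ref{lem:scalar}(a) and (\ref{eq:phi}),
\[
\norm{X^\top r_j(B)X_s}_F\le\sqrt2\,\norm{\phi(B)^{1/2}X}_F\norm{\phi(B)^{1/2}X_s}_F\le3\rho ,
\]
so its increments have norm $\Ocal(\rho\sqrt v)$. By (\ref{eq:left}), its variation is at most
\[
25v\sum_j\tr\big(X^\top r_j(B)^2BX\big)\le50\rho v .
\]
Thus (\ref{eq:freedman}) bounds its norm by $\sqrt v$, with probability at least $1-e^{-2L}$. The deterministic term satisfies $\norm{X^\top B^{-1/2}p_t(B)}_F\le3\sqrt v$.

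Since $X_t$ is independent of $\hat Y_t$, the event $\norm{X_t^\top\hat Y_t}_F>4\sqrt v$ has probability at most $e^{-2L}$. By Markov's inequality and a union bound, the following holds except with negligible probability: for every $t<2m$, this event does not occur, and its conditional probability given the past is at most $e^{-L}$.

In that case, we claim that $\norm{Y_t-\hat Y_t}_F\le e^{-L/2}$ for all $t$. Suppose this holds for all $s<t$. Then $\norm{X^\top(Y_s-\hat Y_s)}_F\le\sqrt v$ for every $X$ as above. So the indicator in $G_s$ equals $1$, and its conditional probability of being $0$ is at most $e^{-L}$. Therefore
\begin{equation}\label{eq:trunc}
\norm{\xi_s-\hat\xi_s}_F\le\kappa\norm{Y_s}_F\,e^{-L}\le\poly\cdot e^{-L}.
\end{equation}
Summing over $s<t$, with $\norm{r_j(B)}\le1$, proves the claim. We may thus replace $\xi_s$ by $\hat\xi_s$ below, at negligible cost.

\medskip\noindent\emph{Step 2: The total energy.} We apply (\ref{eq:freedman}) to $\sum_s\Rcal_s\hat\xi_s$. By (\ref{eq:phi}), its increments have norm $\Ocal(\sqrt{\rho v})$, and
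\[
\sum_s\E_s\hat\xi_s^\top\Rcal_s^\top\Rcal_s\hat\xi_s\preceq2\rho\sum_sY_s^\top BY_s=2\rho\,\Ycal^\top\Ycal .
\]
By (\ref{eq:left}), its left variation is at most $25v\norm{\sum_s\Rcal_sB\Rcal_s^\top}$. The last norm is the squared norm of the block matrix with $(t,s)$ block $Br_{t-s}(B)$, which is at most $7\sqrt{\kappa/v}$ by Lemma~\ref{lem:scalar}(c). Hence, except with negligible probability,
\[
\norm{\Ycal}\lesssim\sqrt m+\sqrt{L\rho}\,\norm{\Ycal}+\big(L\sqrt{\kappa v}\big)^{1/2}+L\sqrt{\rho v}.
\]
Since $L\rho=1/L$ and $m\ge L\sqrt{\kappa v}$, it follows that $\norm{\Ycal}^2\lesssim m$.

\medskip\noindent\emph{Step 3: The average.} By (\ref{eq:duhamel}) and (\ref{eq:trunc}), up to a negligible term,
\[
H-I=\frac1m\sum_s\big(p_{m-1-s}(B)-p_{2m-1-s}(B)\big)B^{-1/2}\hat\xi_s .
\]
The matrices in parentheses have norm at most $6$, so the summands have norm $\Ocal(v)$. The left variation of the sum is $\Ocal(mv)$ by (\ref{eq:left}). By (A1), its right variation is $\Ocal(v\norm{\Ycal}^2)=\Ocal(mv)$. A last application of (\ref{eq:freedman}) gives $\norm{H-I}\lesssim\sqrt{Lv/m}+Lv/m\lesssim\sqrt{Lv/m}$.
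\end{proof}

From now on we use whitened coordinates, in which a vector $\bw$ is represented by $B^{1/2}\bw$. In these coordinates, $\mathrm{Apply}_m$ multiplies by $H\bar C$, where $\bar C$ is the mean of $m$ samples $C_t$, independent of $H$. By Lemma~\ref{lem:solve}, (A2) and (\ref{eq:freedman}), we have $\norm{H\bar C-C}\le L\sqrt{v/m}$ except with negligible probability.

On the exceptional event, replace $H\bar C$ by $C$. This changes an entire run only with negligible probability. Since $\E\norm{H\bar C}^2\le\poly$, the Cauchy--Schwarz inequality shows that it changes the mean negligibly. We may therefore assume that successive calls of $\mathrm{Apply}_m$ multiply by independent matrices $C+E_s$, where
\begin{equation}\label{eq:oracle}
\E[E_s]\text{ is negligible},\qquad\norm{E_s}\le\nu\sqrt{n/m},\qquad\nu:=L\sqrt{v/n}\le\frac{1}{L^2\sqrt N}.
\end{equation}
The matrices $E_s$ need not be symmetric.

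\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:proofmain}

Choose coordinates in which $C=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The algorithm multiplies $\tilde W_0=B^{1/2}W_0$ by
\[
\Pi=M_{N-1}\cdots M_0,\qquad M_s=I+\eta_s(C+E_s).
\]
As in \cite{jjkns}, we study this product first, and use the independence of the starting point afterwards. As in \cite{al,hnw}, we track a matrix of tangents. Geometrically decaying steps were studied for least squares in \cite{gkkn}.

Let $\tau_s=\sum_{i=s}^{N-1}\eta_i$ and $\pi_s(a)=\prod_{i<s}(1+\eta_ia)$, and write $\pi=\pi_N$. Summing the geometric series gives $\tau_0\ge N/(8L)$ and $\eta_s\le(L\tau_s+1)/N$. Comparing with an integral in $\tau$, we get
\begin{equation}\label{eq:steps}
\sum_s\eta_s^2e^{-\gamma\tau_{s+1}/2}\lesssim\frac{L}{N\gamma^2}\qquad\text{for }0<\gamma\le2 .
\end{equation}
Also, for $-1\le a\le a+\gamma\le1$,
\begin{equation}\label{eq:ratio}
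\frac{1+\eta_sa}{1+\eta_s(a+\gamma)}\le e^{-\eta_s\gamma/2}.
\end{equation}

\begin{lemma}\label{lem:product}
Except with negligible probability, for every $1\le j<d$ there is a factorization
\[
\Pi=\begin{pmatrix}I&0\\Z&I\end{pmatrix}\begin{pmatrix}F&*\\0&G\end{pmatrix},\qquad F\in\reals^{j\times j},
\]
with $\norm{F^{-1}}\le2/\pi(\lambda_j)$ and $\norm{G}\le2\pi(\lambda_{j+1})$. Moreover, for every $a$ and every $\gamma\ge1/N$, the submatrix of $Z$ whose rows have eigenvalues at most $a$, and whose columns have eigenvalues at least $a+\gamma$, has norm $\Ocal(1/(N\gamma))$.
\end{lemma}
\begin{proof}
Factor the partial products in the same way, starting from $Z_0=0$, $F_0=I$, $G_0=I$. Let $M^{11},M^{12},M^{21},M^{22}$ be the blocks of $M_s$, and let $J=M^{11}+M^{12}Z_s$. Block multiplication gives
\[
Z_{s+1}=(M^{21}+M^{22}Z_s)J^{-1},\qquad F_{s+1}^{-1}=F_s^{-1}J^{-1},\qquad G_{s+1}=(M^{22}-Z_{s+1}M^{12})G_s .
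\]
Consider the three processes $Z_s$, $\pi_s(\lambda_j)F_s^{-1}$ and $G_s/\pi_s(\lambda_{j+1})$. While all three have norm at most $2$, we have $\norm{J^{-1}}\le2$. Their next values are then smooth functions of $\eta_sE_s$, with first and second derivatives bounded by numerical constants in spectral norm. By (\ref{eq:oracle}), each process therefore satisfies
\[
S_{s+1}=P_sS_sQ_s+\zeta_s,\qquad\norm{\zeta_s}\lesssim\eta_s\nu,\qquad\norm{\E_s\zeta_s}\lesssim\eta_s^2\nu^2+e^{-\Omega(L)} .
\]
If $D_1,D_2$ are the diagonal blocks of $I+\eta_sC$, the pairs $(P_s,Q_s)$ for the three processes are
\[
(D_2,\ D_1^{-1}),\qquad\big(I,\ (1+\eta_s\lambda_j)D_1^{-1}\big),\qquad\big(D_2/(1+\eta_s\lambda_{j+1}),\ I\big).
\]
These are deterministic, and $\norm{P_s}\norm{Q_s}\le1$ even if $\lambda_j=\lambda_{j+1}$.

Set $\zeta_s=0$ once any of the three norms exceeds $2$. For each fixed final time, unroll the recursion and apply (\ref{eq:freedman}) to the centered terms. The total contribution of the $\zeta_s$ is $\Ocal(\nu\sqrt{NL}+N\nu^2)$ plus a negligible term, which is less than $1$. By a union bound, the norms never exceed $2$. This proves the bounds on $F$ and $G$.

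For a submatrix of $Z$ as in the statement, (\ref{eq:ratio}) shows that the contribution of $\zeta_s$ is damped by $e^{-\gamma\tau_{s+1}/2}$. By (\ref{eq:freedman}) and (\ref{eq:steps}), its norm is at most a constant times
\[
L\nu\sqrt{\frac{L}{N\gamma^2}}+\frac{L\nu^2}{N\gamma^2}+e^{-\Omega(L)}\lesssim\frac1{N\gamma}.
\]
It remains to take a union bound over the at most $d^3$ submatrices, using the largest admissible $\gamma$ for each.
\end{proof}

Let $Q$ and $Q_\perp$ be orthonormal bases for the range of $\Pi\tilde W_0$ and for its orthogonal complement. Let $P_{\le a}$ and $P_{\ge a}$ denote spectral projections of $C$.

\begin{lemma}\label{lem:angles}
With probability at least $1-\delta/2$, for all $\gamma\ge L^2/N$,
\[
\norm{P_{\le\lambda_k-\gamma}\,Q}\lesssim\frac1{N\gamma},\qquad\norm{P_{\ge\lambda_k+\gamma}\,Q_\perp}\lesssim\frac1{N\gamma}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:product} with $j=k$. The matrix $F$ is a block of $\Pi$, and $\Pi-\mathrm{diag}(0,G)$ has rank $k$. Hence
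\[
\sigma_k(\Pi)\ge\pi(\lambda_k)/2,\qquad\sigma_{k+1}(\Pi)\le2\pi(\lambda_k).
\]
Let $R$ contain the top $k$ right singular vectors of $\Pi$. Given $\Pi$, the matrix $R^\top\tilde W_0$ is distributed as $(R^\top BR)^{1/2}$ times a standard $k\times k$ Gaussian matrix. The least singular value of the latter is below $t$ with probability at most $k^{3/2}t$, as one sees from the distance of each column to the span of the others. Since $I\preceq B\preceq\kappa I$, with probability at least $1-\delta/4$ both $\norm{(R^\top\tilde W_0)^{-1}}$ and $\norm{\tilde W_0}$ are at most $\poly$. Finally, (\ref{eq:ratio}) and $\gamma\tau_0\ge L/8$ show that $\pi(a)/\pi(a')$ is negligible whenever $a,a'\in[-1,1]$ and $a'-a\ge\gamma/2$.

For the first bound, use the factorization with $j=|\{i:\lambda_i>\lambda_k-\gamma/2\}|$. If $j=d$, there is nothing to prove. A unit vector in the range of $Q$ has the form $\Pi\bx$, with $\bx$ in the range of $\tilde W_0$. We have $\norm{\bx}\le\poly\cdot\norm{R^\top\bx}\le\poly/\pi(\lambda_k)$. In block form,
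\[
\Pi\bx=(\bu,\ Z\bu+G\bx_2),\qquad\norm{\bu}\le1 .
\]
The vector $G\bx_2$ is negligible, because $\lambda_{j+1}\le\lambda_k-\gamma/2$. The relevant rows of $Z$ have spectral norm $\Ocal(1/(N\gamma))$ by Lemma~\ref{lem:product}.

For the second bound, take $j=|\{i:\lambda_i\ge\lambda_k+\gamma/2\}|$, which we may assume is positive. Let $(\bu,0)$ be a unit vector in the range of $P_{\ge\lambda_k+\gamma}$, and set $\bx=(F^{-1}\bu,0)$. Then $\Pi\bx=(\bu,Z\bu)$ is within $\Ocal(1/(N\gamma))$ of $(\bu,0)$. The vector
\[
\bx'=\bx-\tilde W_0(R^\top\tilde W_0)^{-1}R^\top\bx
\]
is orthogonal to the columns of $R$. So the distance from $\Pi\bx$ to the range of $Q$ is at most $\norm{\Pi\bx'}\le\poly\cdot\pi(\lambda_k)/\pi(\lambda_j)$, which is negligible.
\end{proof}

We can now prove the theorem. Put $\epsilon'=L^2/N$, so that $\sqrt{Lv/T}\lesssim\epsilon'\lesssim\epsilon/L$. Write $C-\lambda_kI=C_+-C_-$ in terms of its positive and negative parts. Group the eigenvalues by their distance from $\lambda_k$: first those within $\epsilon'$, and then $\Ocal(L)$ dyadic ranges. By Lemma~\ref{lem:angles}, each dyadic range contributes $\Ocal(1/N)$ to the following norms, so
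\[
\norm{C_-Q}+\norm{C_+Q_\perp}\lesssim\epsilon' .
\]
It follows that
\begin{equation}\label{eq:blocks}
\norm{Q_\perp^\top CQ}\lesssim\epsilon',\qquad Q^\top CQ\succeq(\lambda_k-\Ocal(\epsilon'))I,\qquad Q_\perp^\top CQ_\perp\preceq(\lambda_k+\Ocal(\epsilon'))I .
\end{equation}
In the basis $Q$, the last step of the algorithm solves a $k\times k$ problem $(A',B')$. By (\ref{eq:freedman}), except with negligible probability, $\norm{A'-Q^\top CQ}$ and $\norm{B'-I}$ are $\Ocal(\epsilon')$. For a numerical constant $c$, define $\hat A,\hat B$ by
\begin{align*}
B^{-1/2}\hat AB^{-1/2}&=QA'Q^\top+Q_\perp\big(Q_\perp^\top CQ_\perp-c\epsilon'I\big)Q_\perp^\top,\\
B^{-1/2}\hat BB^{-1/2}&=QB'Q^\top+Q_\perp Q_\perp^\top .
\end{align*}
If $c$ is large enough, (\ref{eq:blocks}) shows that the $k$ eigenvalues of $(A',B')$ are the largest eigenvalues of this block-diagonal pair. It also shows that the pair satisfies (\ref{eq:batch}) with error $\Ocal(\epsilon')$, which is at most $\epsilon$. \qed

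\subsection{Proof of Thm.~\ref{thm:lower}}\label{sec:prooflower}

Let $q=v/2$, and choose a hidden index $i^*$ uniformly from $\{1,\dots,q\}$. To generate a sample, draw a uniform index $i$, a sign $\chi'$ with conditional mean $4\gamma\,\mathbf{1}\{i=i^*\}$, and an independent uniform sign $\chi$. Set $\ba=\sqrt q\,\chi\be_i$, $\bb=\chi'\ba$ and $\Gamma=0$. Then $B=I$, (A1) holds, and $\E[\ba\bb^\top]=4\gamma\,\be_{i^*}\be_{i^*}^\top$. In particular, $\lambda_1=4\gamma$.

A unit vector with Rayleigh quotient at least $3\gamma$ has at least $3/4$ of its squared norm on the two coordinates indexed by $i^*$, and so identifies $i^*$. The KL divergence of one sample from the distribution in which $\chi'$ is always uniform is at most $16\gamma^2/q$. Fano's inequality gives
\[
\tfrac34\log q\le16T\gamma^2/q+\log2 .
\]
Since $q\ge4$, this implies $T\ge q\log(q)/(64\gamma^2)$. \qed

\subsection{Proof of Thm.~\ref{thm:func}}\label{sec:prooffunc}

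Extend $f$ continuously by constants outside $[-1,1]$, and let $K=\lfloor N/L\rfloor$. The function $g(\omega)=f(2\cos\omega)$ is even, periodic and $2$-Lipschitz. Its Fej\'er mean $g_K(\omega)=\sum_{t=0}^Ka_t\cos(t\omega)$ satisfies the standard bounds $\norm{g_K'}_\infty\le2$ and $\norm{g-g_K}_\infty\lesssim\log(K)/K$.

With $m_s=\lceil nK/(s+1)\rceil$, the algorithm computes
\[
\bu_0=\bu,\qquad\bu_1=\tfrac12\mathrm{Apply}_{m_0}(\bu_0),\qquad\bu_{s+1}=\mathrm{Apply}_{m_s}(\bu_s)-\bu_{s-1}\quad(1\le s<K),
\]
and returns the running sum $\sum_ta_t\bu_t$. It uses $3\sum_sm_s\le6nK(1+\log K)\le T$ samples.

Write $C=2\cos\Theta$, where $\Theta$ is symmetric with spectrum in $[\pi/3,2\pi/3]$. In whitened coordinates, $\bu_t$ is obtained from $\bu$ by a matrix $U_t$. Solving the recurrence gives
\[
U_t=\cos(t\Theta)+\sum_{s<t}\frac{\sin((t-s)\Theta)}{\sin\Theta}\,\zeta_s ,
\]
where $\zeta_0=E_0/2$ and $\zeta_s=E_sU_s$ for $s\ge1$. The coefficients have norm at most $2/\sqrt3$. Set $\zeta_s=0$ once some $U_s$ has norm above $2$. By (\ref{eq:oracle}), $\E_s\zeta_s$ is then negligible, and $\norm{\zeta_s}\le2\nu\sqrt{(s+1)/K}$. As in Lemma~\ref{lem:product}, (\ref{eq:freedman}) shows that this stopping occurs only with negligible probability.

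The error in the output is
\[
\sum_ta_tU_t-g_K(\Theta)=\sum_sh_s(\Theta)\zeta_s,\qquad h_s(\omega)=\frac{1}{\sin\omega}\,\mathrm{Im}\Big(e^{-is\omega}\sum_{t>s}a_te^{it\omega}\Big).
\]
Each partial sum $\sum_{s<t\le l}ta_te^{it\omega}$ is a constant multiple of the convolution of $g_K'$ with a modulated Dirichlet kernel, and so is $\Ocal(\log K)$ uniformly in $\omega$. Summation by parts gives $\norm{h_s(\Theta)}\lesssim L/(s+1)$.

The centered error martingale therefore has variation $\Ocal(L^3\nu^2/K)$ and increments of norm $\Ocal(L\nu/\sqrt K)$. By (\ref{eq:freedman}) and (\ref{eq:oracle}), its norm is $\Ocal(L^2\nu/\sqrt K)=\Ocal(L/N)$. Adding $\norm{g_K(\Theta)-f(C)}\lesssim L^2/N$, the total error is $\Ocal(\epsilon/L)$, which is at most $\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:interior}}

Let $r_l=2^lr$, and let $\ell$ be the first index with $r_\ell\ge2$. Note that $\ell\le L$. Let $f_l$ equal $1$ within distance $r_l$ of $z$, equal $0$ beyond distance $2r_l$, and be linear in between. Applying Thm.~\ref{thm:func} to $r_lf_l$, we can multiply by $f_l(C)$ with error $\epsilon/r_l$.

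Start from a standard Gaussian vector, apply $f_0$ a total of $L$ times, and then apply $f_1,\dots,f_\ell$ once each. Assume that all these calls succeed. We again work in whitened coordinates.

Let $\bu_0,\dots,\bu_L$ be the iterates of the first phase, with $\bu_{t+1}=F_t\bu_t$, and put $\beta=\epsilon/r\le1/(100L)$. Since $\norm{f_0(C)}=1$, the product of the $F_t$ has norm at least $2-(1+\beta)^L\ge0.9$. It is independent of the start, so $\norm{\bu_L}\ge\norm{\bu_0}/\poly$ with probability at least $1-\delta$. Hence some ratio $\norm{\bu_{t+1}}/\norm{\bu_t}$ is at least $0.9$. Because $\norm{F_t^\top-F_{t+1}}\le2\beta$,
\[
\norm{\bu_{t+1}}^2=\bu_t^\top F_t^\top\bu_{t+1}\le\norm{\bu_t}\big(\norm{\bu_{t+2}}+2\beta\norm{\bu_{t+1}}\big).
\]
So the ratios decrease by at most $2\beta$ per step, and the last one is at least $1/2$. Rescale so that $\norm{\bu_L}=1$. Then $\bu_L=\ba+\bb_0$, where $\ba$ is supported on eigenvalues within $2r$ of $z$, and $\norm{\bb_0}\le2\beta$.

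In the second phase, let $\bb_l$ be the error made in applying $f_l$. Each filter equals $1$ on the supports of the earlier ones, so the vector after stage $l$ is
\[
\ba+\sum_{i<l}f_{i+1}(C)\,\bb_i+\bb_l .
\]
By induction, its norm lies in $[1/2,2]$, and $\norm{\bb_l}\le2\epsilon/r_l$. For $2r\le s\le2$, the component of the final vector at distance more than $s$ from $z$ has norm at most
\[
\sum_{i:\,4r_i>s}\frac{2\epsilon}{r_i}+\epsilon\lesssim\frac\epsilon s .
\]
For $s>2$, this component is zero. \qed

\end{document}
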